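# Zero Noise Limits of Bayesian Semi-Supervised Learning When the Classes Touch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunlop, Slepčev, Stuart and Thorpe showed that the continuum probit and Bayesian level set posteriors have a common, nondegenerate zero noise limit when the labelled classes are a positive distance apart. We determine the limit when the classes meet along a smooth interface, for Whittle–Matérn priors with differentiable samples in dimension $d\ge2$. The latent field then diverges at an explicit polynomial rate. After rescaling, it satisfies a large deviation principle and concentrates at the unique minimizer of the prior energy plus a singular surface energy. The same happens in Gaussian process classification from $N$ correctly labelled random points, with either an exact or a probit likelihood. Consequently the posterior becomes certain of its classification even in regions containing no labels, and the probit and level set methods can become certain of opposite answers. We also find the leading asymptotics of the log marginal likelihood and, for the exact likelihood, the order of the learning curve.

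## 1. Introduction

### 1.1. Context

Bayesian methods for graph-based classification [2] are valued because they attach an uncertainty to each predicted label. Dunlop, Slepčev, Stuart and Thorpe [8] identified the continuum problem behind these methods: infer a function $u$ on $\Omega\subset\mathbb R^d$ from its sign on a subset $\Omega'$, using a Gaussian prior built from the unlabelled data. They proved that, as the label noise vanishes, the probit posterior and the Bayesian level set posterior [15] both converge to the prior conditioned on the observed signs.

That theorem assumes a gap between the two labelled classes. If a decision boundary passes through $\Omega'$, a continuous function with the correct signs must vanish on a hypersurface. The conditioning event then has probability zero, and the limit in [8] is undefined. This is the situation whenever labelled points occur arbitrarily close to the boundary being learned, and it is the subject of this paper.

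Related work has established graph-to-continuum limits [12, 24] and consistency for well clustered data [1, 14]. Posterior contraction theory [21, 23] treats labels generated at random from a finite latent function. For fixed separable data, regularized classifiers are known to diverge in a maximum margin direction [20], but touching classes have no margin. Closest to our setting, Paccolat, Spigler and Wyart [19] gave a scaling argument and numerical evidence for the learning curve of support vector machines near a smooth interface. To our knowledge, no earlier result identifies the limiting posterior for touching classes, or describes it away from the labels.

### 1.2. Our Contribution

Signs do not determine the amplitude of $u$, and a steep function holds its zero set in place more easily than a shallow one. In dimension $d\ge2$ this advantage drives the amplitude to infinity. The mechanism is related to entropic repulsion [5] and to the free energy of confined membranes [13]. We make it quantitative as follows.

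- We find the leading asymptotics of the cost of confining the prior along a hypersurface, including confinement by a fixed realization of randomly placed labels (Theorem 2.2).
- For four posteriors we prove a large deviation principle, identify the rate of divergence, and characterize the deterministic limit by a strictly convex variational problem (Theorem 4.1).
- We show that classification uncertainty vanishes on an open dense subset of the unlabelled region. This holds for every non-integer exponent in our range, and for integer exponents under a geometric condition (Theorem 4.2).
- We show that the probit and level set classifiers can have different zero noise limits (Theorem 4.3).
- We obtain matching upper and lower bounds for the error of a posterior sample given exact labels (Corollary 4.4).

### 1.3. Paper Structure

Section 2 introduces the prior and the surface free energy. Section 3 defines the posteriors, and section 4 describes their limits. Section 5 contains conclusions. The proofs are collected in the Appendix, section 6.

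## 2. Key Surface Energy and Its Limit

### 2.1. Continuum Setting

**Assumptions 1 (on the prior).** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, open and connected, with smooth boundary. The probability measure $\mu$ has a strictly positive density $\rho\in C^\infty(\overline\Omega)$. Furthermore $\tau>0$ and $\alpha>d/2+1$.

Let $A=-\rho^{-1}\nabla\cdot(\rho^2\nabla)+\tau^2$ on $L^2_\mu$, with Neumann boundary conditions. The prior is $\pi_0=N(0,A^{-\alpha})$. Its Cameron–Martin space is $\mathcal H=D(A^{\alpha/2})$, with $\|v\|_{\mathcal H}=\|A^{\alpha/2}v\|_{L^2_\mu}$. We write $C^1=C^1(\overline\Omega)$ and set
$$m=d-1,\qquad \nu=\alpha-\frac d2>1,\qquad s=\alpha-\frac12=\nu+\frac m2 .$$

**Assumptions 2 (on the labels).** The open set $D\Subset\Omega$ has smooth boundary $\Sigma$. The label is $y=1$ on $D$ and $y=-1$ elsewhere. It is observed in an open set $\Omega'\subset\Omega$ such that $\Gamma=\Sigma\cap\Omega'$ is nonempty and $\Sigma\cap\partial\Omega'$ has zero surface measure.

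Let $\mathbf n$ be the unit normal to $\Sigma$ pointing into $D$. Surface measure is written $dz$ or $|\cdot|$. We denote the sign function by $S$ and the standard normal distribution function by $\Psi$, and put $\psi=-\log\Psi$.

The symbols $\mathsf P,\mathsf E$ refer to Gaussian fields, and $\mathbb P,\mathbb E$ to random point locations. Limits and asymptotic bounds involving the latter are understood in $\mathbb P$-probability.

### 2.2. Trace of the Prior

Define $\sigma>0$ on $\Sigma$ by
$$\sigma(z)^2=\frac{\rho(z)^{-\alpha-1}}{2\pi}\int_{\mathbb R}(1+t^2)^{-\alpha}\,dt .$$

**Lemma 2.1.** *The prior is a Gaussian measure on $C^1$. If $u\sim\pi_0$, the covariance operator of $u|_\Sigma/\sigma$ on $L^2(\Sigma)$ is the inverse of a positive elliptic pseudodifferential operator $Q$ with principal symbol $|\xi|^{2s}$.*

### 2.3. Surface Free Energy

For a Gaussian field $X$ and a functional $V\ge0$, put
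$$F(X,V)=-\log\mathsf E e^{-V(X)}.$$
Given $w\ge0$ on $\Sigma$, let $\mathcal P_w$ be a Poisson process on $\Sigma\times\mathbb R$ with intensity $w(z)\,dz\,dT$. For continuous $\phi$ and $p\ge1$ define
$$V^p_w(\phi)=\int w|\phi|^p\,dz,\qquad V^{\rm g}_w(\phi)=\sum_{(z,T)\in\mathcal P_w}\psi\big(|T|-S(T)\phi(z)\big),$$
$$V^{\rm e}_w(\phi)=\begin{cases}0&\text{if } S(T)\phi(z)\le|T|\text{ for all }(z,T)\in\mathcal P_w,\\ \infty&\text{otherwise.}\end{cases}$$
Thus $V^{\rm e}$ requires the graph of $\phi$ to separate the points with $T>0$ from those with $T<0$.

**Theorem 2.2.** *Let Assumptions 1–2 hold, let $u\sim\pi_0$, and let $w\ge0$ be bounded and almost everywhere continuous on $\Sigma$. Then*
$$\lambda^{-\theta}F(X,V_{\lambda w})\to\kappa\int_\Sigma w^\theta\,dz\qquad\text{as }\lambda\to\infty$$
*in each of the following cases.*

*(i) $X=-u|_\Sigma/\sigma$ and $\theta=m/(m+p\nu)$, with either $V=V^p$, or $V=V^{\rm e}$ and $p=1$. The constant $\kappa$, written $\kappa_p$ or $\kappa_{\rm e}$, lies in $(0,\infty)$ and depends only on $d$, $\alpha$ and the choice of $V$. It is given by (6.7).*

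*(ii) $X=-u|_\Sigma/\gamma$ for a fixed $\gamma>0$, $V=V^{\rm g}$, $\theta=1$ and $\kappa=2\int_0^\infty\psi$.*

For $V^p$ this is a small deviation problem; see [17] for orders of magnitude for fractional Brownian fields, and [7] for randomly centred balls. The difficult case is $V^{\rm e}$, where the constraint is random and not symmetric. Our argument for it also covers $V^p$.

## 3. Function Space Formulations

We study posteriors $\pi_\beta(du)=Z_\beta^{-1}e^{-\Phi(u)}\pi_0(du)$ as a parameter $\beta$ tends to infinity. All four are defined in [8, section 4].

### 3.1. Labels on a Region

Let $\gamma\to0$ and $\beta=\gamma^{-2}$. The level set and probit potentials are
$$\text{(L)}\quad \Phi(u)=\frac1{2\gamma^2}\int_{\Omega'}|y-S(u)|^2\,d\mu,\qquad\qquad \text{(P)}\quad\Phi(u)=\int_{\Omega'}\psi(yu/\gamma)\,d\mu .$$

### 3.2. Labels at Random Points

Let $x_1,\dots,x_N$ be independent with law $\mu(\cdot\mid\Omega')$, and let $\beta=N/\mu(\Omega')$. The exact likelihood is
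$$\text{(E)}\quad \Phi(u)=0\ \text{ if } y(x_j)u(x_j)\ge0\text{ for all }j,\qquad \Phi(u)=\infty\ \text{ otherwise.}$$
Gaussian process classification with a probit link and fixed $\gamma>0$ corresponds to
$$\text{(G)}\quad\Phi(u)=\sum_{j=1}^N\psi\big(y(x_j)u(x_j)/\gamma\big).$$

## 4. Limits of the Posteriors

### 4.1. Limiting Variational Problem

Associate the following parameters with each model.

| Model | $V$ | $\theta$ | $\omega$ | $\kappa$ |
|---|---|---|---|---|
| (L) | $V^1$ | $m/(m+\nu)$ | $2\rho\sigma$ | $\kappa_1$ |
| (P) | $V^3$ | $m/(m+3\nu)$ | $\rho\sigma^3/6$ | $\kappa_3$ |
| (E) | $V^{\rm e}$ | $m/(m+\nu)$ | $\rho\sigma$ | $\kappa_{\rm e}$ |
| (G) | $V^{\rm g}$ | $1$ | $\rho\gamma$ | $2\int_0^\infty\psi$ |

A field of amplitude $R$ costs order $R^2$ under the prior, and order $(\beta/R)^\theta$ to confine along $\Gamma$. These costs balance at
$$R=\beta^{\theta/(2+\theta)}.$$
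Let $\mathcal K=\{v\in\mathcal H: yv\ge0\text{ on }\Omega'\}$. Its elements satisfy $v=0$ and $\partial_{\mathbf n}v\ge0$ on $\Gamma$. Define
$$I(v)=\frac12\|v\|_{\mathcal H}^2+\kappa\int_\Gamma\Big(\frac{\omega}{\partial_{\mathbf n}v}\Big)^{\theta}dz\qquad\text{for }v\in\mathcal K, \tag{4.1}$$
and $I=\infty$ on the rest of $C^1$.

**Theorem 4.1.** *Let Assumptions 1–2 hold. In each of the four models $I$ has a unique minimizer $v_*$, and $v_*\not\equiv0$. As $\beta\to\infty$:*

1. *$-R^{-2}\log Z_\beta\to I(v_*)$.*
2. *Under $\pi_\beta$, the field $u/R$ satisfies the large deviation principle in $C^1$ with speed $R^2$ and rate function $I-I(v_*)$.*
3. *For every $\delta>0$, $\ \pi_\beta(\|u/R-v_*\|_{C^1}\ge\delta)\to0$.*
4. *For every $x\in\Omega$,*
$$\limsup R^{-2}\log\pi_\beta\big(u(x)v_*(x)\le0\big)\le-\frac{v_*(x)^2}{2\operatorname{Var}_{\pi_0}u(x)} .$$

*Remark.* In model (P) the maximum a posteriori estimator stays bounded in $\mathcal H$, by comparison with $u=0$. The divergence is therefore invisible in the optimization formulation.

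*Remark.* The proof uses only Lemma 2.1, the embedding $\mathcal H\subset C^1$, and the presence in $\mathcal H$ of a smooth defining function for $D$. It applies equally to the stationary Matérn prior of smoothness $\nu>1$ restricted to $\Omega$, for which $\sigma$ is constant.

### 4.2. Loss of Uncertainty

By part 4, the posterior variance of the label $S(u(x))$ tends to zero wherever $v_*(x)\ne0$. Let $U=\Omega\setminus\overline{\Omega'}$ be the region in which no labels are observed.

**Theorem 4.2.** *Let Assumptions 1–2 hold. Suppose that either*

*(a) $\alpha$ is not an integer; or*

*(b) $\alpha$ is an integer, $U$ is connected, and some component of $\Sigma$ meets both $\Omega'$ and $U$.*

*Then, in each model, $v_*\ne0$ on an open dense subset of $U$.*

*Remark.* The data do not justify this certainty. Changing $D$ within a compact subset of $U$ changes neither the observations nor $v_*$. Hence, at each such point, there is a smooth true class for which the posterior probability of the correct label tends to zero. In linear Gaussian problems, by contrast, a truth smoother than the prior samples leads to conservative credible sets [16].

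### 4.3. Probit and Bayesian Level Set

Models (L) and (P) have different rates of divergence. The difference can persist after taking signs.

**Theorem 4.3.** *Let $\Omega$ be the unit disc, $\rho$ constant, $\alpha=3$ and $\tau>0$. There are $D,\Omega'$ satisfying Assumptions 2, an open annulus in $U$, and a sign $\varsigma\in\{\pm1\}$ such that at every point $x$ of the annulus*
$$\pi^{\rm L}_\beta\big(S(u(x))=\varsigma\big)\to1,\qquad \pi^{\rm P}_\beta\big(S(u(x))=-\varsigma\big)\to1\qquad\text{as }\gamma\to0 .$$

### 4.4. Learning Curve

Let $\operatorname{err}(u)=\mu(yu<0\mid\Omega')$.

**Corollary 4.4.** *In model (E) there are constants $0<c<C<\infty$ such that*
$$\pi_\beta\Big(c\le N^{\frac{2\alpha-1}{2\alpha+2d-3}}\operatorname{err}(u)\le C\Big)\to1 .$$

The exponent equals $(d-1+2\nu)/(3d-3+2\nu)$. The same expression was predicted in [19] for support vector machines with $\nu<1$. Our result concerns posterior samples and $\nu>1$.

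## 5. Conclusions

When a smooth decision boundary passes through the labelled region, accurate labels make the posterior concentrate on a single direction in function space. That direction solves (4.1). It depends on the likelihood even after the noise has vanished, and it determines the classification far from every label. A small posterior variance in such a region should therefore not be taken as evidence that further labels are unnecessary.

Our theorems concern the continuum posteriors, and we have not treated the joint limit in graph size and $\beta$. The rough priors $d/2<\alpha\le d/2+1$ are also not covered, because our reduction to the interface uses $C^1$ samples. It would be useful to know whether a hierarchical prior can prevent the loss of uncertainty.

## References

[1] A. L. Bertozzi, B. Hosseini, H. Li, K. Miller, A. M. Stuart, *Posterior consistency of semi-supervised regression on graphs*, Inverse Problems 37 (2021).

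[2] A. L. Bertozzi, X. Luo, A. M. Stuart, K. C. Zygalakis, *Uncertainty quantification in graph-based classification of high dimensional data*, SIAM/ASA J. Uncertain. Quantif. 6 (2018).

[3] M. Sh. Birman, M. Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sb. 73 (1967).

[4] V. I. Bogachev, *Gaussian Measures*, AMS, 1998.

[5] E. Bolthausen, J.-D. Deuschel, O. Zeitouni, *Entropic repulsion of the lattice free field*, Comm. Math. Phys. 170 (1995).

[6] C. Borell, *Diffusion equations and geometric inequalities*, Potential Anal. 12 (2000).

[7] S. Dereich, M. A. Lifshits, *Probabilities of randomly centered small balls and quantization in Banach spaces*, arXiv:math/0402220.

[8] M. M. Dunlop, D. Slepčev, A. M. Stuart, M. Thorpe, *Large data and zero noise limits of graph-based semi-supervised learning algorithms*, arXiv:1805.09450.

[9] T. Dupont, R. Scott, *Polynomial approximation of functions in Sobolev spaces*, Math. Comp. 34 (1980).

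[10] A. Feizmohammadi, T. Ghosh, K. Krupchyk, G. Uhlmann, *Fractional anisotropic Calderón problem on closed Riemannian manifolds*, arXiv:2112.03480.

[11] C. B. Fogarty, *Gaussian comparison above the median*, arXiv:2607.06874.

[12] N. García Trillos, Z. Kaplan, T. Samakhoana, D. Sanz-Alonso, *On the consistency of graph-based Bayesian learning and the scalability of sampling algorithms*, arXiv:1710.07702.

[13] W. Helfrich, *Steric interaction of fluid membranes in multilayer systems*, Z. Naturforsch. 33a (1978).

[14] F. Hoffmann, B. Hosseini, Z. Ren, A. M. Stuart, *Consistency of semi-supervised learning algorithms on graphs: probit and one-hot methods*, J. Mach. Learn. Res. 21 (2020).

[15] M. A. Iglesias, Y. Lu, A. M. Stuart, *A Bayesian level set method for geometric inverse problems*, Interfaces Free Bound. 18 (2016).

[16] B. T. Knapik, A. W. van der Vaart, J. H. van Zanten, *Bayesian inverse problems with Gaussian priors*, Ann. Statist. 39 (2011).

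[17] M. Lifshits, W. Linde, Z. Shi, *Small deviations of Gaussian random fields in $L_q$-spaces*, arXiv:math/0605417.

[18] E. Milman, S. Nakamura, H. Tsuji, *Gaussian inequalities with different covariance matrices: the heterovariant Gaussian Brunn–Minkowski inequality*, arXiv:2610.13596.

[19] J. Paccolat, S. Spigler, M. Wyart, *How isotropic kernels perform on simple invariants*, arXiv:2006.09754.

[20] S. Rosset, J. Zhu, T. Hastie, *Margin maximizing loss functions*, Adv. Neural Inf. Process. Syst. 16 (2004).

[21] D. Sanz-Alonso, R. Yang, *Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective*, arXiv:2008.11809.

[22] R. T. Seeley, *Complex powers of an elliptic operator*, Proc. Sympos. Pure Math. 10 (1967).

[23] A. W. van der Vaart, J. H. van Zanten, *Rates of contraction of posterior distributions based on Gaussian process priors*, Ann. Statist. 36 (2008).

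[24] A. Weihs, M. Thorpe, *Consistency of fractional graph-Laplacian regularization in semi-supervised learning with finite labels*, arXiv:2303.07818.

## 6. Appendix

We use the classical Gaussian inequalities of Anderson, Šidák, Borell and Dudley, and the Cameron–Martin formula [4]. We also use the Gaussian large deviation principle [4, section 4.9]: if $u$ is a centred Gaussian vector in a separable Banach space, then $u/R$ has speed $R^2$ and rate function half the squared Cameron–Martin norm, whose sublevel sets are compact.

### 6.1. Trace of the Prior

*Proof of Lemma 2.1.* By [8, section 2.4] and Sobolev embedding, $\mathcal H\subset H^\alpha(\Omega)\subset C^{1,\epsilon}(\overline\Omega)$ continuously for some $\epsilon>0$. An orthonormal basis $(h_j)$ of $\mathcal H$ therefore satisfies
$$\sum_j|\nabla h_j(x)-\nabla h_j(x')|^2\le C|x-x'|^{2\epsilon},$$
and $\sum_j(h_j^2+|\nabla h_j|^2)$ is bounded. Kolmogorov's criterion and the Itô–Nisio theorem show that the Gaussian series converges in $C^1$.

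Extend $\rho$ smoothly and positively to a torus containing $\overline\Omega$, and let $\tilde A$ be the corresponding operator. On compact subsets of $\Omega\times\Omega$, the difference of the heat kernels of $A$ and $\tilde A$ is bounded with all derivatives as $t\to0$, and decays exponentially as $t\to\infty$. Integrating against $t^{\alpha-1}dt$ shows that the kernels of $A^{-\alpha}$ and $\tilde A^{-\alpha}$ differ there by a smooth function.

By [22], the covariance function of $u$ is thus the kernel, with respect to Lebesgue measure, of a classical pseudodifferential operator with principal symbol $\rho^{-\alpha-1}|\xi|^{-2\alpha}$. Restricting the kernel to $\Sigma\times\Sigma$ integrates the symbol over the normal frequency, with a factor $1/2\pi$. Since $2\alpha>1$, this gives a pseudodifferential operator on $\Sigma$ with principal symbol $\sigma^2|\xi|^{-2s}$. It is injective because $C_c^\infty(\Omega)\subset\mathcal H$. Ellipticity gives the assertion about its inverse. ∎

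### 6.2. Comparison Inequalities

In sections 6.2–6.4, $V$ is $V^p$ or $V^{\rm e}$, on $\Sigma$ or on a bounded subset of $\mathbb R^m$. All fields are continuous, centred and Gaussian. We use three elementary properties.

- $V_w$ is convex, $V_w(0)=0$, and $0\le V_w(\chi\phi)\le V_w(\phi)$ for functions $0\le\chi\le1$.
- $V_w$ is additive, and hence monotone, in $w$. For $V^{\rm e}$ this refers to superposition of independent Poisson processes.
- $V_w(c\,\cdot)$ has the law of $V_{c^pw}$ for $c>0$.

The next lemma replaces Anderson's inequality when $V$ is not even. Its proof follows the diffusion approach to Prékopa–Leindler inequalities [6]; see [11, 18] for other comparisons between different covariances.

**Lemma 6.1.** *If the covariances of $X',X$ satisfy $C'\le C\le KC'$ with $K\geq1$, then $F(X',V)\le K F(X,V)$.*

*Proof.* Using Riemann sums, or finitely many Poisson points, we may assume that $V$ is a lower semicontinuous convex function of finitely many coordinates. By monotone approximation we may assume that it is Lipschitz. Adding a small multiple of the identity, we may assume that both covariances are invertible.

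Write $e^{-\varphi(t,x)}=\mathsf Ee^{-V(x+\sqrt tX)}$. Prékopa's theorem shows that $\varphi$ is convex in $x$. For $W=e^{-K\varphi}$, the heat equation for $e^{-\varphi}$ gives
$$\partial_tW-\tfrac12\operatorname{tr}(C'\nabla^2W)=\tfrac K2W\Big[\langle\nabla\varphi,(C-KC')\nabla\varphi\rangle-\operatorname{tr}\big((C-C')\nabla^2\varphi\big)\Big]\le0 .$$
As $W$ is bounded, the maximum principle yields $W(1,0)\le\mathsf Ee^{-KV(X')}\le\mathsf Ee^{-V(X')}$. ∎

For $b>1$, call two fields *$b$-equivalent* if the standard deviations of every finite linear combination of point values agree to within a factor $b$. For such fields Lemma 6.1 gives
$$F(X',V)\le b^4F(bX,V). \tag{6.1}$$
For independent $X_1,X_2$, convexity and nonnegativity of $V$ give
$$F(X_1+X_2,V)\le F(bX_1,V)+F\big(\tfrac b{b-1}X_2,V\big). \tag{6.2}$$
Finally, every field satisfies
$$\mathbb EF(X,V_w)\le C\int w(z)\,(\operatorname{Var}X(z))^{p/2}\,dz. \tag{6.3}$$
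For $V^p$ this is Jensen's inequality. For $V^{\rm e}$, Šidák's inequality bounds $F$ by $\sum_{\mathcal P_w}-\log\mathsf P(|X(z)|\le|T|)$. Taking the mean gives (6.3), since $\int_0^\infty-\log(2\Psi(T)-1)\,dT<\infty$.

### 6.3. Localization

Now let $X=-u|_\Sigma/\sigma$. Its squared Cameron–Martin norm is $q(h)=\langle h,Qh\rangle\asymp\|h\|_{H^s}^2$.

For bounded $M\ge0$, let $X^M$ have the law of $X$ reweighted by $\exp(-\frac12\int MX^2)$. Its squared Cameron–Martin norm is $q_M(h)=q(h)+\int Mh^2$. If $1\le k_-^{2s}\le M\le k_+^{2s}$, then
$$F(X,V)\le F(X^M,V)+Ck_+^m,\qquad \operatorname{Var}X^M(z)\le Ck_-^{-2\nu}. \tag{6.4}$$
For the first bound, Weyl's law gives
$$-\log\mathsf Ee^{-\frac12\int MX^2}\le\tfrac12\sum_j\log(1+Ck_+^{2s}j^{-2s/m})\le Ck_+^m .$$
The second follows from $\|h\|_\infty\le C\|h\|_{H^s}^{m/2s}\|h\|_{L^2}^{1-m/2s}$. Taking $k_\pm=\lambda^{\theta/m}$ and using (6.3), we obtain
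$$\mathbb EF(X,V_{\lambda w})\le C\lambda^\theta\qquad(\lambda\geq1). \tag{6.5}$$

Let $Y^a$ be the stationary field on $\mathbb R^m$ whose covariance operator is the Fourier multiplier $(a^{2s}+|\xi|^{2s})^{-1}$. Then $Y^{a/\ell}(\ell\,\cdot)$ has the law of $\ell^\nu Y^a$. Hence, for a cube $P$, constants $c,\Lambda>0$ and $\ell=\Lambda^{-\theta/m}$,
$$F(cY^{a/\ell},V_{\Lambda1_P})\overset{d}{=}F(cY^a,V_{1_{P/\ell}}),\qquad |P/\ell|=\Lambda^\theta|P|. \tag{6.6}$$
Define
$$e(a)=\liminf_{L\to\infty}L^{-m}\,\mathbb EF(Y^a,V_{1_{[0,L]^m}}),\qquad\kappa=\liminf_{a\to0}e(a). \tag{6.7}$$
Each $e(a)$ is finite by (6.3).

Fix $b>1$. A *patch* is the image in $\Sigma$ of a closed cube under a volume preserving chart in which the Riemannian and Euclidean values of $|\xi|^{2s}$ agree to within a factor $b$. Such charts exist near every point: take normal coordinates and replace the first by the integral of the volume density along it. Finitely many disjoint patches of arbitrarily small diameter cover all but an arbitrarily small area of $\Sigma$. We identify patches with their cubes.

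**Lemma 6.2.** *Let $P_1,\dots,P_J$ be disjoint patches. Let $\chi_0,\dots,\chi_J\ge0$ be smooth, with $\sum\chi_i^2=1$ and $\chi_i$ supported in the interior of $P_i$ for $i\ge1$. Let $M=k_i^{2s}$ on $P_i$ and $M=k_0^{2s}\ge0$ elsewhere. If $k_1,\dots,k_J$ are large enough, then $X^M$ is $b$-equivalent to the independent sum*
$$\tilde X=\chi_0X^M+\sum_{i\ge1}\chi_iY^{k_i}_i .$$

*Proof.* Write $q^\flat(h)=\|(-\Delta)^{s/2}h\|_{L^2(\mathbb R^m)}^2$. The squared Cameron–Martin norm of $\tilde X$ is
$$\tilde q(h)=\min\Big\{q_M(h_0)+\sum_{i\ge1}\big(q^\flat(h_i)+k_i^{2s}\|h_i\|_{L^2}^2\big):\ \sum_{i\ge0}\chi_ih_i=h\Big\}.$$
We must show that $b^{-2}q_M\le\tilde q\le b^2q_M$. It suffices to prove each inequality with $b$ in place of $b^2$ and an error $o(1)$, along sequences on which $k_1,\dots,k_J\to\infty$ and the dominating form equals one.

Commutators of $Q^{1/2}$, or of $(-\Delta)^{s/2}$, with smooth cutoffs map $H^{s-1}$ to $L^2$. For sequences bounded in $H^s$ and tending to zero in $L^2$, it follows that
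$$\sum_iq(\chi_ih)=q(h)+o(1),\qquad q\Big(\sum_i\chi_ih_i\Big)\le\sum_iq(h_i)+o(1),\qquad q^\flat(\zeta h)\le q^\flat(h)+o(1),$$
where $0\le\zeta\le1$ is a cutoff. For such sequences supported in a patch, Gårding's inequality also gives $q\le bq^\flat+o(1)$ and $q^\flat\le bq+o(1)$.

Suppose first that $q_M(h)=1$. Along a subsequence $h\rightharpoonup h_\infty$ in $H^s$, and $h_\infty$ vanishes on the patches. Thus $\chi_0h_\infty=h_\infty$ and $q(h)=q(h_\infty)+q(h-h_\infty)+o(1)$. Applying the preceding estimates to $h-h_\infty$ gives
$$q(\chi_0h)+\sum_{i\ge1}q^\flat(\chi_ih)\le bq(h)+o(1).$$
The choice $h_i=\chi_ih$ preserves the mass term exactly, so $\tilde q(h)\le b+o(1)$.

Suppose next that $\tilde q(h)=1$, with minimizers $h_i$. Then $h_i\to0$ in $L^2$ for $i\ge1$, and along a subsequence $h_0\rightharpoonup h_\infty$, which again vanishes on the patches. Choose cutoffs $\zeta_i$ supported in $P_i$ and equal to one on the support of $\chi_i$. Since
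$$h=h_\infty+\chi_0(h_0-h_\infty)+\sum_{i\ge1}\chi_i\zeta_ih_i,$$
the same estimates give $q(h)\le q(h_0)+b\sum_{i\geq1} q^\flat(h_i)+o(1)$. By the pointwise Cauchy–Schwarz inequality, $\int Mh^2$ is at most the sum of the mass terms. Hence $q_M(h)\le b+o(1)$. ∎

**Lemma 6.3.** *Let $\chi\in C_c^\infty((0,1)^m)$, and let $\chi_*$ be smooth and $\mathbb Z^m$-periodic, with $\chi,\chi_*\geq0$ and $\chi_*^2+\sum_j\chi(\cdot-j)^2=1$. For fixed $a>0$, $b>1$ and all large $L$, the field $Y^a$ is $b$-equivalent to*
$$\tilde Y=\chi_*(\cdot/L)\,Y_*+\sum_{j\in\mathbb Z^m}\chi(\cdot/L-j)\,Y_j,$$
*where $Y_*$ and the $Y_j$ are independent copies of $Y^a$.*

*Proof.* Let $B$ be the multiplier with symbol $B(\xi)=(a^{2s}+|\xi|^{2s})^{-1/2}$. For a finite combination $\eta$ of Dirac masses, $\operatorname{Var}\langle\eta,Y^a\rangle=\|B\eta\|_{L^2}^2$. We have
$$|B(\xi+\zeta)/B(\xi)-1|\le C_a|\zeta|(1+|\zeta|)^s .$$
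For $\vartheta\in[0,2\pi]^m$, Poisson summation gives
$$\chi^\vartheta(x):=\sum_je^{ij\cdot\vartheta}\chi(x/L-j)=\sum_n\hat\chi(\vartheta+2\pi n)\,e^{i(\vartheta+2\pi n)\cdot x/L}.$$
Since $\hat\chi$ decays rapidly, summing over $n$ yields
$$\|B(\chi^\vartheta\eta)-\chi^\vartheta B\eta\|_{L^2}\le CL^{-1}\|B\eta\|_{L^2},$$
uniformly in $\vartheta$. The same bound holds for $\chi_*(\cdot/L)$.

The variance of $\langle\eta,\tilde Y\rangle$ is the average over $\vartheta$ of $\|B(\chi^\vartheta\eta)\|^2+\|B(\chi_*(\cdot/L)\eta)\|^2$. The average of $|\chi^\vartheta|^2+\chi_*(\cdot/L)^2$ is one. The two standard deviations therefore agree to within a factor $1+O(1/L)$. ∎

### 6.4. Proof of Theorem 2.2(i)

**Step 1: adding a small mass.** Fix $b>1$ and disjoint patches with $w\ge w_i>0$ on $P_i$. Set $k_0=0$ and $k_i=a(\lambda b^{-p}w_i)^{\theta/m}$, and write $V=V_{\lambda w}$. We claim that, for large $\lambda$,
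$$\mathbb EF(X^M,V)\le\mathbb EF(X,V)+Ca^{2s}\lambda^\theta, \tag{6.8}$$
with $C$ independent of $a$ and $\lambda$. For $V^p$ this follows from Anderson's inequality, as $X^M$ has smaller covariance than $X$.

For $V^{\rm e}$, let $\tilde{\mathsf E}$ denote expectation conditional on $V(X)=0$. The normalizing constant of $X^M$ is at most one, so Jensen's inequality gives
$$F(X^M,V)\le F(X,V)+\tfrac12\tilde{\mathsf E}\int MX^2 .$$
Put $\ell=\lambda^{-\theta/m}$. Since $M\le Ca^{2s}\ell^{-2s}$, it suffices to prove
$$\mathbb E\,\tilde{\mathsf E}\int_{\cup P_i}X^2\le C\ell^{2\nu}. \tag{6.9}$$

Tile the patches by cubic cells of side between $\ell$ and $2\ell$. On each cell let $\Pi$ be the $L^2$ projection onto polynomials of degree less than $s$, and set
$$\mathcal N(\phi)^2=\ell^m\sum_{\rm cells}\|\phi-\Pi\phi\|_{L^\infty(\rm cell)}^2 .$$
The Bramble–Hilbert lemma [9] and Sobolev embedding give, on each cell,
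$$\|h-\Pi h\|_\infty+\ell\|\nabla(h-\Pi h)\|_\infty\le C\ell^\nu|h|_{H^s(\rm cell)} .$$
Summing squares shows that $\mathcal N(h)^2\le C\ell^{2s}q(h)$. The same estimate shows that $\ell^{-\nu}(X-\Pi X)$, rescaled to the unit cube, has bounded variance and a uniformly Lipschitz canonical metric. Dudley's bound then gives $\mathsf E\mathcal N(X)^2\le C\ell^{2\nu}$.

By Gaussian concentration, $\mathsf E\exp\big(c\ell^{-2s}(\mathcal N-\mathsf E\mathcal N)_+^2\big)\le2$. The conditioning event has probability $e^{-F(X,V)}$, so Jensen's inequality gives
$$\tilde{\mathsf E}\mathcal N(X)^2\le C\ell^{2\nu}+C\ell^{2s}\big(1+F(X,V)\big).$$
By (6.5), the mean of the right side is at most $C\ell^{2\nu}$.

Next divide each cell into a fixed large number of equal subcells. By equivalence of norms on polynomials, $|\Pi\phi|$ is at least half its maximum throughout some subcell. Hence
$$\|\phi\|_{L^\infty(\rm cell)}\le3\|\phi-\Pi\phi\|_{L^\infty(\rm cell)}+2\max_{\rm subcells}\ \min_{\rm subcell}|\phi| .$$
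Over a given subcell, let $T^+>0$ and $-T^-<0$ be the heights of the Poisson points nearest to zero on either side. If $V(\phi)=0$, then $\min|\phi|\le\max(T^+,T^-)$ on that subcell, because $\phi$ either vanishes there or has constant sign. The variables $T^\pm$ are exponential with rate at least $c\lambda\ell^m=c\ell^{-\nu}$. Squaring, summing over cells and taking expectations proves (6.9).

**Step 2: the lower bound.** Choose the cutoffs in Lemma 6.2 with $\chi_i=1$ on slightly smaller cubes $P_i'$. On these cubes $\tilde X$ consists of the independent fields $Y_i^{k_i}$. For large $\lambda$, monotonicity and (6.1) give
$$\mathbb EF(X^M,V)\ge b^{-4}\sum_i\mathbb EF\big(Y^{k_i},V_{\lambda b^{-p}w_i1_{P_i'}}\big).$$
Together with (6.6) and (6.8), this yields
$$\liminf\lambda^{-\theta}\mathbb EF(X,V)\ge b^{-4-p\theta}e(a)\sum_i|P_i'|w_i^\theta-Ca^{2s}.$$
Let $a\to0$, then refine the patches, and finally let $b\to1$. We obtain
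$$\liminf\lambda^{-\theta}\mathbb EF(X,V_{\lambda w})\ge\kappa\int w^\theta. \tag{6.10}$$
In particular $\kappa<\infty$, by (6.5).

**Step 3: the flat upper bound.** We claim that
$$\mathbb E\Big(L^{-m}F(b^{-2}Y^a,V_{1_{[0,L]^m}})-b^4e(a)\Big)_+\to0\qquad\text{as }L\to\infty. \tag{6.11}$$
Choose the cutoffs in Lemma 6.3 so that $\{\chi_*\ne0\}$ has density at most $\epsilon$. Choose a period $L_0$ for which that lemma applies and the quantity under the first liminf in (6.7) is at most $e(a)+\epsilon$. By monotonicity we may assume that $L$ is a multiple of $L_0$.

By (6.1) and (6.2), with $V=V_{1_{[0,L]^m}}$,
$$F(b^{-2}Y^a,V)\le b^4\sum_jF\big(Y_j,V_{1_{L_0(j+[0,1]^m)}}\big)+b^4F\big(\tfrac1{b-1}\chi_*(\cdot/L_0)Y_*,V\big).$$
The sum has $(L/L_0)^m$ independent, identically distributed, integrable terms. By (6.3), the last term has mean at most $C_{a,b}\epsilon L^m$. The law of large numbers in $L^1$, followed by $\epsilon\to0$, proves (6.11).

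**Step 4: the upper bound on $\Sigma$.** Approximating $w$ from above, we may assume that it is continuous and positive. Fix $b>1$ and $\epsilon\in(0,1)$, and choose $a\le\epsilon$ with $e(a)\le\kappa+\epsilon$. Choose patches and cutoffs such that, with $w_i=\max_{P_i}w$,
$$\sum_i|P_i|w_i^\theta\le\int w^\theta+\epsilon,\qquad|\{\chi_0\ne0\}|\le\epsilon a^{p\nu}.$$
Set $k_0=a\lambda^{\theta/m}$ and $k_i=a(\lambda b^{4p}w_i)^{\theta/m}$. For large $\lambda$, Lemma 6.2, (6.1), (6.2) and (6.4) give
$$F(X,V_{\lambda w})\le Ca^m\lambda^\theta+b^4F\big(\tfrac{b^2}{b-1}\chi_0X^M,V_{\lambda w}\big)+b^4\sum_iF\big(b^2Y^{k_i},V_{\lambda w_i1_{P_i}}\big).$$
By (6.3) and (6.4), the first two terms have mean at most $C_{b,w}\epsilon\lambda^\theta$. The $i$th summand has the law of $F(b^{-2}Y^{k_i},V_{\lambda b^{4p}w_i1_{P_i}})$. By (6.6) and (6.11), the last term is therefore at most
$$b^{8+4p\theta}\lambda^\theta(\kappa+\epsilon)\Big(\int w^\theta+\epsilon\Big)$$
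plus a nonnegative error of mean $o(\lambda^\theta)$. Letting $\epsilon\to0$ and then $b\to1$ shows that
$$\mathbb E\Big(\lambda^{-\theta}F(X,V_{\lambda w})-\kappa\int w^\theta\Big)_+\to0 .$$
With (6.10), this proves convergence in $L^1(\mathbb P)$.

**Step 5: positivity of $\kappa$.** Take $w=1$ and $\ell=\lambda^{-\theta/m}$. In one patch place $c\ell^{-m}$ disjoint bumps $h_j=\ell^\nu\zeta((\cdot-z_j)/\ell)$. Interpolation between integer Sobolev norms gives $q(\sum t_jh_j)\le C\sum t_j^2$. Thus the covariance of $X$ dominates that of $c\sum\xi_jh_j$, with $\xi_j$ independent standard normals.

Since $\lambda\ell^{m+p\nu}=1$, Anderson's inequality gives $F(X,V^p_\lambda)\ge c\ell^{-m}$, so $\kappa_p>0$. Finally $\mathbb Ee^{-V^{\rm e}_w(\phi)}=e^{-V^1_w(\phi)}$, so Jensen's inequality gives $\kappa_{\rm e}\ge\kappa_1$. ∎

### 6.5. Proof of Theorem 2.2(ii)

For $\delta>0$ we have
$$F\le-\log\mathsf P(\|X\|_\infty\le\delta)+\sum_{\mathcal P_{\lambda w}}\psi(|T|-\delta).$$
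The law of large numbers, followed by $\delta\to0$, gives the upper bound.

For the lower bound, let $\mathcal S_n$ be the uniform $\delta/4$-neighbourhood of the Cameron–Martin ball of radius $n$. Borell's inequality gives $\mathsf P(X\notin\mathcal S_n)\le C_\delta e^{-n^2/4}$. The unit ball of $H^s(\Sigma)$ has uniform $\epsilon$-entropy $O(\epsilon^{-m/s})$ by [3], so $\mathcal S_n$ is covered by $\exp(C_\delta n^{m/s})$ sets of diameter $\delta$.

Partition each $\mathcal S_n\setminus\mathcal S_{n-1}$ accordingly. Since $m/s<2$, this gives sets $B_j$ of diameter at most $\delta$ and total probability one, with $\sum_j\mathsf P(X\in B_j)^t<\infty$ for every $t\in(0,1)$. Pick $\phi_j\in B_j$. Then
$$e^{-tF}\le\sum_j\mathsf P(X\in B_j)^t\prod_{\mathcal P_{\lambda w}}\Psi\big(|T|+\delta-S(T)\phi_j(z)\big)^t .$$
Because $1-\Psi^t$ is decreasing, for every real $r$ we have
$$\int_{\delta-r}^\infty(1-\Psi^t)+\int_{\delta+r}^\infty(1-\Psi^t)\ge2\int_\delta^\infty(1-\Psi^t).$$
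The exponential formula for Poisson processes now gives
$$\mathbb Ee^{-tF}\le C_{t,\delta}\exp\Big(-2\lambda\int w\int_\delta^\infty(1-\Psi^t)\Big).$$
Apply Markov's inequality and let $t,\delta\to0$, using $(1-\Psi^t)/t\uparrow\psi$. ∎

### 6.6. Large Deviations of the Posteriors

Put $\lambda=\beta/R$, so that $\lambda^\theta=R^2$. In model (G), read $\gamma$ for $\sigma$ throughout this subsection. Then $X=-u|_\Sigma/\sigma$ in all four models.

Near $\Sigma$ write $x=z+t\mathbf n(z)$, so that $y=S(t)$ off $\Sigma$ and $d\mu=(1+O(t))\rho(z)\,dz\,dt$. For a function $G$ on $\Sigma$ bounded above and below by positive constants, define
$$\Lambda_\phi(z,t)=RG(z)|t|-S(t)\sigma(z)\phi(z).$$

**Lemma 6.4.** *Given $\epsilon\in(0,1)$, let $t_1>0$ be small enough. Under suitable couplings, the following hold with probability tending to one, simultaneously for all continuous $u$ and $\phi$.*

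*(a) Suppose the tube $\{z\in\Gamma',|t|\le t_1\}$ lies in $\Omega'$. If $yu\le\Lambda_\phi$ on it for $t\ne0$, and $\sigma|\phi|\le RGt_1/2$ on $\Gamma'$, then*
$$\Phi(u)\ge V_{\lambda w}(\phi)-1,\qquad w=(1-\epsilon)1_{\Gamma'}\,\omega/G .$$

*(b) Suppose $\Omega'\cap\{|t|\le t_1\}$ lies over $\Gamma''\subset\Sigma$. If $yu\ge\Lambda_\phi$ on this set for $t\neq0$, and $yu\ge cR$ on the rest of $\Omega'$ for a fixed $c>0$, then*
$$\Phi(u)\le V_{\lambda w}(\phi)+C_\epsilon,\qquad w=(1+\epsilon)1_{\Gamma''}\,\omega/G+\epsilon .$$

*Proof.* Each potential is a sum or integral of a nonnegative, nonincreasing function of $yu$. Models (L) and (P) follow from
$$\int_{\mathbb R}2\cdot1_{\{\Lambda_\phi<0\}}\,dt=\frac{2\sigma|\phi|}{RG},\qquad\int_{\mathbb R}\tfrac12(\Lambda_\phi)_-^2\,dt=\frac{\sigma^3|\phi|^3}{6RG},$$
together with $\frac12r_-^2\le\psi(r)\le\frac12(1+\frac\epsilon2)r_-^2+C_\epsilon$.

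In models (E) and (G), the sample can be coupled, with probability tending to one, between Poisson processes of intensities $(1\pm\frac\epsilon2)\beta\mu|_{\Omega'}$. The substitution $T=RGt/\sigma$ takes $\beta\rho\,dz\,dt$ to $\lambda(\omega/G)\,dz\,dT$, and takes $\Lambda_\phi$ to $\sigma(|T|-S(T)\phi)$.

For (b), add independent points to reach intensity $\lambda w$. Sample points outside the tube contribute nothing in (E), and at most $N\psi(cR/\gamma)\to0$ in (G).

For (a), thin the process in the tube to intensity $\lambda w$, and extend it independently to $|t|>t_1$. At the added points $\Lambda_\phi\ge RG|t|/2$. They contribute nothing in (E). In (G) they contribute at most $\sum\psi(RG|t|/2\gamma)$, whose mean tends to zero. ∎

*Proof of Theorem 4.1.* Choose a smooth $f$ which equals $t$ near $\Sigma$, satisfies $yf>0$ on $\overline\Omega\setminus\Sigma$, and is constant near $\partial\Omega$. Then $f\in\mathcal K$ and $I(f)<\infty$. The surface term is convex, and is lower semicontinuous by Fatou's lemma. Hence $I$ has a unique minimizer, and
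$$I(v)\ge I(v_*)+\tfrac12\|v-v_*\|_{\mathcal H}^2. \tag{6.12}$$
Since $I(0)=\infty$, we have $v_*\not\equiv0$.

Write $Z(B)=\mathsf E[e^{-\Phi(u)};\,u/R\in B]$. We shall prove that
$$\limsup R^{-2}\log Z(B)\le-\inf_BI,\qquad\liminf R^{-2}\log Z(O)\ge-\inf_OI \tag{6.13}$$
for closed $B$ and open $O$ in $C^1$. This gives parts 1 and 2. Parts 3 and 4 then follow from (6.12) and the bounds $\|h\|_{C^1}\le C\|h\|_{\mathcal H}$ and $h(x)^2\le\|h\|_{\mathcal H}^2\operatorname{Var}_{\pi_0}u(x)$.

We use two consequences of the Gaussian large deviation principle.

*Covering.* To prove $\limsup R^{-2}\log Z(B)\le-K$ for closed $B$, it suffices to prove it for a neighbourhood of each point of $B\cap\mathcal H$. Indeed, finitely many such neighbourhoods cover the compact set $B\cap\{\frac12\|v\|_{\mathcal H}^2\le K\}$, and the prior bounds the remainder. This applies to any centred Gaussian vector and any nonnegative potential.

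*Linear terms.* For $v\in\mathcal H$, let $\xi_v$ be the Paley–Wiener variable, so that $\operatorname{Var}\xi_v=\|v\|_{\mathcal H}^2$ and $\operatorname{Cov}(\xi_v,u(x))=v(x)$. Given $h\in\mathcal H$ and $K,\epsilon>0$, all sufficiently small $\delta$ satisfy
$$\limsup R^{-2}\log\mathsf P\big(\|u/R-h\|_{C^1}\le\delta,\ |\xi_v/R-\langle v,h\rangle_{\mathcal H}|\ge\epsilon\big)\le-K. \tag{6.14}$$
To see this, note that the rate function of $(u,\xi_v)$ is finite only on the graph of $\langle v,\cdot\rangle_{\mathcal H}$. As $\delta\downarrow0$, the closed sets in (6.14) decrease to a set disjoint from that graph. They therefore eventually miss each compact sublevel set.

**The upper bound.** Let $v\in\mathcal H$ and $K<I(v)$. If $v\notin\mathcal K$, then $yh\le-c$ on a fixed ball in $\Omega'$ for all $h$ near $v$. With probability tending to one, $\Phi(Rh)\ge c'\beta$ for all such $h$. This suffices, because $\beta/R^2\to\infty$.

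Now let $v\in\mathcal K$ and $g=\partial_{\mathbf n}v$. Take an open $\Gamma'\Subset\Gamma$ with null boundary, and $G=g+\epsilon$ on $\Gamma'$. If first $t_1$ and then $\delta$ are small, the condition $\|u/R-v\|_{C^1}\le\delta$ implies $\partial_tu\le RG$ on the tube over $\Gamma'$ and $|u|\le RGt_1/2$ on $\Gamma'$. Lemma 6.4(a) then applies with $\phi=X$.

Since $v$ vanishes on $\Gamma$, the variable $\xi_v$ is independent of $u|_\Gamma$, and hence of $V_{\lambda w}(X)$. By (6.14), the $\delta$-ball $O$ about $v$ satisfies
$$Z(O)\le C\,\mathsf P\big(\xi_v\ge R(\|v\|_{\mathcal H}^2-\epsilon)\big)\,e^{-F(X,V_{\lambda w})}+e^{-(K+o(1))R^2}.$$
By Theorem 2.2, the exponential rate of the first term tends to $I(v)$ as $\epsilon\to0$ and $\Gamma'\uparrow\Gamma$. It therefore exceeds $K$ for suitable choices. The covering argument gives the first inequality in (6.13).

**The lower bound.** Let $v\in O$ with $I(v)<\infty$. Put $g=\partial_{\mathbf n}v$ and $v_\epsilon=v+3\epsilon f$, which lies in $O$ for small $\epsilon$. By Assumptions 2 there are open subsets $\Gamma'\Subset\Gamma$ and $\Gamma''\supset\Sigma\cap\overline{\Omega'}$ of $\Sigma$, with null boundaries, such that $|\Gamma''\setminus\Gamma'|\le\epsilon^2$. Set $G=g1_{\Gamma'}+\epsilon$.

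For small $t_1$ we have $yv\ge(g-\epsilon)|t|$ on the tube over $\Gamma'$, while $yv\ge0$ throughout $\Omega'$. If $\|u\|_{C^1}\le\delta R$ and $\delta$ is small, the function $Rv_\epsilon+u$ therefore satisfies the hypotheses of Lemma 6.4(b) with $\phi=-u|_\Sigma/\sigma$. The weight in that lemma satisfies
$$\int w^\theta\le(1+\epsilon)\int_\Gamma(\omega/g)^\theta+C\epsilon^\theta .$$
Write $V=V_{\lambda w}(X)$. The Cameron–Martin formula gives
$$Z(O)\ge e^{-R^2(\frac12\|v_\epsilon\|_{\mathcal H}^2+\epsilon)-C_\epsilon}\ \mathsf E\big[e^{-V};\ \|u\|_{C^1}\le\delta R,\ \xi_{v_\epsilon}\le\epsilon R\big]. \tag{6.15}$$

We show that the last expectation is $(1-o(1))\mathsf Ee^{-V}$. Fix $K>\kappa\int w^\theta$. By (6.14) with $h=0$, dropping the condition on $\xi_{v_\epsilon}$ changes it by at most $e^{-(K+o(1))R^2}$ when $\delta$ is small.

Decompose $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ orthogonally, where $\mathcal H_0$ consists of the functions vanishing on $\Sigma$. Correspondingly $u=u_0+u_1$, with independent terms, and $V$ depends only on $u_1$. The restriction $\|u_0\|_{C^1}\le\delta R/2$ thus costs a factor $1-o(1)$.

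Every nonzero $h\in\mathcal H_1$ has a nonzero trace. For $u_1/R$ near $h$, the field $X$ consequently has a fixed sign and modulus at least $cR$ on a fixed open subset of $\Sigma$. Since $w\ge\epsilon$, this forces $V\ge c'\lambda R\ge c'R^3$, with probability tending to one. The covering argument applied to $u_1$ gives
$$\mathsf E\big[e^{-V};\ \|u_1\|_{C^1}\ge\delta R/2\big]\le e^{-(K+o(1))R^2}.$$
By Theorem 2.2 both errors are $o(\mathsf Ee^{-V})$. Substituting in (6.15), applying Theorem 2.2 again and letting $\epsilon\to0$ proves the second inequality in (6.13). ∎

### 6.7. Zero Set of the Minimizer

*Proof of Theorem 4.2.* Perturbations supported in $U$ affect neither the constraint nor the surface term. Hence $\langle v_*,\varphi\rangle_{\mathcal H}=0$ for all $\varphi\in C_c^\infty(U)$. Suppose that $v_*$ vanishes on a ball $B\subset U$.

(a) We use a moment argument familiar from fractional inverse problems [10]. For $\varphi\in C_c^\infty(B)$, write
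$$H(t)=\langle v_*,e^{-tA}\varphi\rangle_{L^2_\mu}=\sum_kc_ke^{-ta_k},$$
where the $a_k$ are the distinct eigenvalues of $A$. The Davies–Gaffney estimate gives $|H(t)|\le Ce^{-c/t-\tau^2t}$, so $\int_0^\infty H(t)t^{\zeta-1}dt$ is entire in $\zeta$. By analytic continuation it equals Euler's gamma function at $\zeta$ times the entire function $\sum c_ka_k^{-\zeta}$.

At $\zeta=-\alpha-j$, $j=0,1,\dots$, the gamma function is finite and the sum is $\langle v_*,A^j\varphi\rangle_{\mathcal H}=0$. All moments of the exponentially decaying function $r^{\alpha-1}H(1/r)$ therefore vanish, so $H\equiv0$. Thus every eigenprojection of $v_*$ vanishes on $B$. By unique continuation for second order elliptic equations, each vanishes on $\Omega$. This contradicts $v_*\not\equiv0$.

(b) Here $A^\alpha v_*=0$ in $U$. Applying unique continuation successively to $A^{\alpha-1}v_*,\dots,Av_*,v_*$ gives $v_*=0$ on $U$. Therefore $g=\partial_{\mathbf n}v_*$ vanishes on $\Sigma\cap U$, and it is positive almost everywhere on $\Gamma$.

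Divide the inequality $I(v_*+\epsilon f)-I(v_*)\ge0$ by $\epsilon$ and apply Fatou's lemma. This gives $\int_{\{g>0\}}g^{-1-\theta}<\infty$.

Since $\alpha\ge3$, we have $g\in H^{3/2}(\Sigma)$. On almost every coordinate line in a coordinate cube, $g$ is thus Hölder continuous with exponent $1/(1+\theta)$, and $g^{-1-\theta}$ is integrable over $\{g>0\}$. On such a line $g$ cannot vanish at an endpoint of an interval of positivity, since the integral would diverge there. Hence $1_{\{g>0\}}$ is constant on almost every coordinate line, and so is almost everywhere constant on each component of $\Sigma$. This contradicts the hypothesis. ∎

### 6.8. Disagreement of the Classifiers

*Proof of Theorem 4.3.* Let $r_1\in(0,1/8)$ and $r_2=1/2$, and take
$$D=\{r_1<|x|<1/4\}\cup\{r_2<|x|<3/4\}.$$
Let $\Omega'$ be a thin neighbourhood of the circles of radii $r_1$ and $r_2$. The exponents are $\theta=1/3$ in (L) and $\theta=1/7$ in (P).

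First minimize the expression (4.1) subject only to $v=0$ and $\partial_{\mathbf n}v\ge0$ on $\Gamma$. By uniqueness the minimizer is radial, with slopes $g_1,g_2>0$ at $r_1,r_2$. It belongs to $\mathcal K$ if $\Omega'$ is thin enough, and then equals $v_*$. Thus $v_*=g_1v_1+g_2v_2$, where $v_i$ is the radial function of least norm with $v_i(r_j)=0$ and $v_i'(r_j)=\delta_{ij}$.

Let $K_{ij}=\langle v_i,v_j\rangle_{\mathcal H}$ and $\varrho=g_1/g_2$. Stationarity in $g_1$ and $g_2$ gives
$$\frac{K_{11}\varrho+K_{12}}{K_{12}\varrho+K_{22}}=\frac{r_1}{r_2}\,\varrho^{-1-\theta}.$$
The two models can therefore have the same $\varrho$ only if $\varrho=1$.

As $r_1\to0$, testing with a function equal to $|x|^2-r_1^2$ near the origin shows that the minimum stays bounded. Hence $g_2\ge c$ and $\|v_*\|_{C^{1,1/2}}\le C$. Since $\nabla v_*(0)=0$, we get $g_1\le Cr_1^{1/2}$, and so $\varrho\to0$. For small $r_1$ the minimizers $v_*^{\rm L}$ and $v_*^{\rm P}$ are consequently linearly independent.

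Both are analytic on $(r_1,r_2)$, positive near $r_1$ and negative near $r_2$. Suppose that their product is nonnegative throughout this interval. They then share a zero $r_0$ at which $v_*^{\rm L}$ changes sign, and so $v_1(r_0)=v_2(r_0)=0$. We show that this is impossible.

Let $h$ represent evaluation at $r_0$ in the space of radial elements of $\mathcal H$ vanishing at $r_1$ and $r_2$. Since $h-h'(r_1)v_1-h'(r_2)v_2$ is orthogonal to $v_1$ and $v_2$, we have $v_i(r_0)=\sum_jK_{ij}h'(r_j)$. Hence $h'(r_1)=h'(r_2)=0$.

The distribution $A^3h$ is a measure on the circles of radii $r_1,r_0,r_2$, with nonzero mass at $r_0$. By the maximum principle, every maximal interval on which $A^2h\ne0$ contains one of these three radii. The maximum principle also shows that $Ah$ has no more sign changes than $A^2h$. Thus $Ah$ has at most two.

On $(r_1,r_2)$, integration by parts shows that $Ah$ is orthogonal to every radial solution of $A\varphi=0$. These include a positive solution and, for each radius in the interval, a solution changing sign only there. As $Ah\not\equiv0$ on this interval, it changes sign there at least twice.

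It follows that $Ah$ has no sign change in $(0,r_1)$ or $(r_2,1)$. On each of these intervals it is orthogonal to the positive solution that is regular at $0$, or satisfies the Neumann condition at $1$. So it vanishes on both. The continuous function $A^2h$ then vanishes at $r_1$ and $r_2$, and is nonzero on at most one interval. Thus $Ah$ has no sign change at all, a contradiction.

Hence $v_*^{\rm L}v_*^{\rm P}<0$ on an open annulus. This annulus lies in $U$, because both functions belong to $\mathcal K$. Part 4 of Theorem 4.1 completes the proof. ∎

### 6.9. Learning Curve

*Proof of Corollary 4.4.* Let $I_{\rm E}$ and $I_{\rm L}$ be the minima of (4.1) in models (E) and (L), which have the same $\theta$. Note that $R^2/N\asymp N^{-(2\alpha-1)/(2\alpha+2d-3)}$.

A fixed $u$ agrees with all $N$ labels with probability $(1-\operatorname{err}(u))^N$. Therefore
$$\mathbb E\,\mathsf E\big[e^{-\Phi(u)};\ \operatorname{err}(u)>CR^2/N\big]\le e^{-CR^2}.$$
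For $C>I_{\rm E}$, Markov's inequality and part 1 of Theorem 4.1 give the upper bound.

For the lower bound, note that $\mu(u=0)=0$ almost surely, by Fubini's theorem. The potential (L) with parameter $K\beta$ thus equals $2KN\operatorname{err}(u)$. Part 1 of Theorem 4.1 for that model gives
$$\pi_0\Big(\operatorname{err}(u)\le\frac{R^2}{2KN}\Big)\le e^{R^2}Z^{\rm L}_{K\beta}=\exp\Big(R^2\big(1-K^{2\theta/(2+\theta)}I_{\rm L}+o(1)\big)\Big).$$
For large $K$ this is negligible compared with $Z^{\rm E}_\beta=e^{-(I_{\rm E}+o(1))R^2}$. ∎
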